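\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}

\begin{center}
\large\bf Empirical likelihood for partial functional linear models with arbitrarily many knots
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\bf Abstract\end{center}

The spline empirical likelihood for the partial functional linear model has a weighted chi-square limit, which was derived for fewer than $\sqrt n$ knots. We ask how many knots this limit can tolerate. For predictors with independent or log-concave scores, we prove that there is no upper bound. The same limit holds when the fit leaves one residual degree of freedom, when it interpolates the data, and when there are infinitely many knots. No condition on eigenvalue decay is needed. Over general predictors, the exact range is $o(n)$ knots. We also find the cost in local power: for a Brownian predictor, infinitely many knots and no penalty halve the effective sample size.

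\section{Introduction}

The partial functional linear model explains a scalar response by a random curve and a few scalar covariates. A common way to fit it is to expand the slope function in $k_n$ B-splines and apply least squares. Zhou et al.\ (2016) obtained asymptotic normality for the scalar coefficients when $k_n\asymp n^r$, for a range of $r<1/2$.

For the same range, Yuan and Zhang (2017) applied the empirical likelihood (EL) of Owen (2001) to the product of the scalar covariate and the profile residual. The limit is a weighted sum of chi-square variables, as is typical with plug-in nuisance estimates (Hjort et al.\ (2009)). Such weights are usually regarded as a defect, to be removed by residualizing the covariate as well (Zhu and Xue (2006)).

Much is known about regressions with many nuisance terms. When their number is a fraction of $n$, the usual variance formula needs a correction (Cattaneo et al.\ (2018)), and so does the jackknife EL (Matsushita and Otsu (2021)). These results keep the fraction below one. For more than $n$ terms, Shen et al.\ (2023) develop the algebra of minimum norm interpolation and a conservative variance estimator. Han and Xu (2023) find the distribution of ridge and ridgeless estimators for sub-Gaussian designs of proportional dimension. They exclude the unpenalized fit near the interpolation threshold, and their description of the residual vector requires a positive penalty.

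In this paper, we show that the uncorrected statistic of Yuan and Zhang has one and the same limit below, at and beyond the interpolation threshold. The residualized statistic does not: at $k_n=n-1$ its coverage probability is zero. To our knowledge, no EL limit theorem covering the threshold was available. The main step is to prove that normalized ridge residuals are equidistributed over the sample, whatever the penalty, dimension and covariance.

Two ideas are borrowed. We obtain normality from the randomness of the scalar covariate, as in Robins et al.\ (1992) and Shah and B\"uhlmann (2019); the latter assume that the residuals are spread out. To prove that they are, we compare a few coordinates after eliminating the others, as is done for matrices with independent entries by Rudelson and Vershynin (2015a) and Nguyen and Vu (2018).

Section 2 sets out the model. The theorems are in Section 3, examples are in Section 4, and Section 5 contains the proofs.

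\section{Model and spline fit}

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent observations from
\[Y=Z^T\beta_0+\ip{X}{\alpha}+\epsilon .\]
Here $Z\in\mathbb R^p$, $X\in L^2([0,1])$, and $\epsilon$ is independent of $(X,Z)$ with mean zero and variance $\sigma^2>0$. Bold letters ${\bf Y},{\bf Z},\boldsymbol\epsilon$ denote stacked observations. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ or operator norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

Let $B_1,\dots,B_{k_n}$ be the B-splines of degree $k$ on nonrandom knots, and let $\mathcal P_n$ be the $L^2$ projection onto their span. We allow $k_n=\infty$, meaning $\mathcal P_n=I$. Put
\[G=\big[\ip{\mathcal P_nX_i}{\mathcal P_nX_j}\big]_{i,j\le n},\]
and let $A$ be the projection onto the range of $G$. This is the hat matrix of the design $B=[\ip{X_i}{B_j}]$.

For fixed $\beta$, fitting the slope with penalty $\rho\|\alpha\|^2$ leaves the residual $(I+G/\rho)^{-1}({\bf Y}-{\bf Z}\beta)$. Up to a scalar factor, $(I+G/\rho)^{-1}$ converges as $\rho\downarrow0$ to
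\[Q=\begin{cases}I-A,&G\text{ singular},\\ G^{-1},&G\text{ invertible}.\end{cases}\]
Thus the direction of the residual remains defined even when the fit interpolates.

We use the following assumptions.

(A1) The largest knot spacing is $O(1/k_n)$, and $nk_n^{-4(k+1)}\to0$.

(A2) $E\|X\|^4<\infty$, and the covariance operator of $X$ is injective. Its eigenpairs are $(\lambda_j,\phi_j)$.

(A3) $E|Z|^4+E\epsilon^4<\infty$.

(A4) $E(Z|X)=(\ip{X}{g_j})_{j\le p}$, and $\alpha,g_1,\dots,g_p\in C^{k+1}([0,1])$.

(A5) $\Sigma=\Var(\eta)$ is positive definite, where $\eta=Z-E(Z|X)$.

(A6) $EX=0$, and the scores $\xi^{(j)}=\lambda_j^{-1/2}\ip{X}{\phi_j}$ satisfy one of two conditions:
\begin{itemize}
\item[(i)] they are independent, their densities have a common bound, and $\sup_jE|\xi^{(j)}|^q<\infty$ for every $q$;
\item[(ii)] every finite set of them has a log-concave joint density.
\end{itemize}

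Conditions (A2)--(A5) are those of Yuan and Zhang (2017), while (A1) drops their upper bound on $k_n$. Every centered Gaussian predictor satisfies (A6).

\section{The empirical likelihood method}

Define
\[W_i(\beta)=Z_i\,[Q({\bf Y}-{\bf Z}\beta)]_i,\]
\[\mathcal R_n(\beta)=\sup\Big\{\prod_{i=1}^nn\pi_i:\ \sum_i\pi_iW_i(\beta)=0,\ \sum_i\pi_i=1,\ \pi_i\ge0\Big\}.\]
For $k_n<n$ this is exactly the ratio of Yuan and Zhang (2017). It is unchanged when $Q$ is rescaled. Let $\Sigma_1=E(ZZ^T)$, $\Sigma_0=\Sigma^{1/2}\Sigma_1^{-1}\Sigma^{1/2}$ and $U\sim\mathcal N(0,I_p)$.

\begin{theorem}
Under (A1)--(A6), with no upper bound on $k_n$,
\begin{equation}\label{lim}
-2\log\mathcal R_n(\beta_0)\Rightarrow U^T\Sigma_0U .
\end{equation}
\end{theorem}

Some restriction such as (A6) is necessary.

\begin{theorem}
Let the knots satisfy (A1). Then (\ref{lim}) holds for every model satisfying (A2)--(A5) if and only if $k_n=o(n)$.
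\end{theorem}

Our proofs do not use the earlier result for $k_n\asymp n^r$. Its argument treats $(B^TB/n)^{-1}$ as bounded, which is incompatible with a compact covariance operator.

To calibrate, let $A_0$ be the hat matrix of a second spline space, with equally spaced knots, whose dimension tends to infinity and is $o(n)$. Put
\begin{equation}\label{cal}
\hat\Sigma={\bf Z}^T(I-A_0){\bf Z}/n,\qquad \hat\Sigma_1={\bf Z}^T{\bf Z}/n .
\end{equation}
These estimators are consistent. Let $\hat c$ be the resulting estimate of the $1-\gamma$ quantile of $U^T\Sigma_0U$. Whenever (\ref{lim}) holds, the coverage probability of $\{\beta:-2\log\mathcal R_n(\beta)\le\hat c\}$ tends to $1-\gamma$.

The knots do affect the local power, through an effective sample size $n_*$.

\begin{theorem}
Assume (A1)--(A6), and let $\eta$ be independent of $X$. Consider either of the following cases.
\begin{itemize}
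\item[(a)] $n_*=n-k_n\to\infty$.
\item[(b)] The scores are i.i.d., $\lambda_j\sim cj^{-\nu}$ with $\nu>1$, and $E\|X-\mathcal P_nX\|^2=o(n^{-\nu})$, as when $k_n=\infty$. Here $n_*=n/\nu$.
\end{itemize}
Then, for every $b\in\mathbb R^p$,
\[-2\log\mathcal R_n(\beta_0+b/\sqrt{n_*})\Rightarrow(U-\Sigma^{1/2}b/\sigma)^T\Sigma_0(U-\Sigma^{1/2}b/\sigma).\]
\end{theorem}

The factor $\nu$ also appears in the prediction risk of ridgeless regression, as the ``tempered overfitting'' of Mallinar et al.\ (2022).

\section{Examples}

{\bf Model 1} (infinitely many knots). Let $X$ be Brownian motion, let $\eta$ be independent of $X$, and take $k_n=\infty$. Then $G=[\ip{X_i}{X_j}]$, so $\mathcal R_n$ involves no basis and no penalty. Theorem 3 gives $n_*=n/2$. The same holds for the cosine series with uniform scores simulated by Yuan and Zhang (2017), if the series is not truncated.

{\bf Model 2} (the threshold). In Model 1, take $\eta$ and $\epsilon$ normal, and change $k_n$ to $n-1$. Then $Q=ww^T$ for a unit vector $w$, and $W_i(\beta)=Z_iw_i\cdot w^T({\bf Y}-{\bf Z}\beta)$. Hence $\mathcal R_n$ is constant off a hyperplane. The region has the nominal limiting coverage, although it is uninformative.

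The residualized estimating function is
\[[Q{\bf Z}]_i\,[Q({\bf Y}-{\bf Z}\beta_0)]_i=w_i^2\,({\bf Z}^Tw)\,w^T({\bf Y}-{\bf Z}\beta_0).\]
These vectors are nonnegative multiples of one nonzero vector. So the corresponding EL ratio at $\beta_0$ is almost surely zero, and so is its coverage probability.

{\bf Model 3} (failure without (A6)). Suppose $\limsup k_n/n>\pi$ for some $\pi\in(0,1)$. Let $p=1$, $X=DX^0$ and $Z=\int_0^1X+\eta$. Here $D$ is Bernoulli$(\pi)$, $X^0$ is Brownian motion, $\eta\sim\mathcal N(0,1)$, and the three are independent. With smooth $\alpha$ and normal $\epsilon$, (A2)--(A5) hold.

Along a subsequence, $\sum_iD_i<\min(k_n,n)$ with probability tending to one. The nonzero $\mathcal P_nX_i$ are then linearly independent, so $Q=\mathrm{diag}(1-D_i)$ and $W_i(\beta_0)=(1-D_i)\eta_i\epsilon_i$. Owen's theorem for i.i.d.\ means gives the limit $\chi_1^2$, whereas $\Sigma_0=(1+\pi/3)^{-1}$. This proves the ``only if'' part of Theorem 2.

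\section{Proof}

In Lemma 1, $\xi$ consists of finitely many scores, possibly with an independent standard normal coordinate appended. Constants do not depend on the number of scores.

\begin{lemma}
Under (A6), the following hold for all positive integers $q$ and $m$.

(a) $E\ip{\xi}{u}^{2q}\le C_q|u|^{2q}$. The projection of $\xi$ on any $q$-dimensional subspace has density at most $C_q$.

(b) If $R\succeq0$, $\tr R\ge q\|R\|>0$ and $0<t<q/2$, then $E(\xi^TR\xi/\tr R)^{-t}\le C_{q,t}$.

(c) If $R$ is symmetric of rank at most $m$, then $\Var(\xi^TR\xi)\le Cm^{3/2}\|R\|^2$.

(d) Fix a bounded function $\psi$. Let $\delta_j$ be the supremum of $|\Cov(\psi(X),F(L\xi))|$ over $1$-Lipschitz $F$ and finite matrices $L$, acting on the scores, with $\|L\|_F\le1$ and first $j$ columns zero. Then $\delta_j\to0$.
\end{lemma}

{\bf Proof:} In case (i), the moment bound is Rosenthal's inequality. The density bound is from Rudelson and Vershynin (2015b): if independent coordinates have densities at most $K$, every $q$-dimensional projection has density at most $(CK)^q$. Part (c) follows by expanding the variance. For (d), we have $\Var F(L\xi)\le1$, so
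\[\delta_j^2\le E\big[\psi-E(\psi|\xi^{(1)},\dots,\xi^{(j)})\big]^2\to0.\]

In case (ii), projections of $\xi$ are isotropic and log-concave, and (a) is standard (Lov\'asz and Vempala (2007), Section 5). We use the theorem of Lee and Vempala (2016) in its Poincar\'e form: a log-concave vector $x$ with covariance $V$ satisfies
\begin{equation}\label{LV}
\Var F(x)\le C(\tr V^2)^{1/2}E|\nabla F(x)|^2 .
\end{equation}
Applied on the range of $R$, this gives (c). If (d) fails, there are $\delta>0$ and pairs $(F_l,L_l)$, $l\ge1$, with covariances at least $\delta$ and disjoint sets of nonzero columns. The vector $(L_l\xi)_{l\le m}$ has block diagonal covariance $V$ with $\tr V^2\le m$. By (\ref{LV}), $\Var\sum_{l\le m}F_l(L_l\xi)\le Cm^{3/2}$. Hence $m\delta\le Cm^{3/4}$ for all $m$, a contradiction.

In (b), $qR/\tr R$ is a convex combination of rank $q$ projections. Jensen's inequality and the density bound give the claim. \qed

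\medskip
Lemmas 2--4 assume (A6) and concern a ridge regression on pure noise. For each $n$, let $\Lambda$ be an \emph{arbitrary} nonrandom positive definite matrix of any order $N>2n$. Let $\xi_i$ hold the first $N$ scores of $X_i$, and let $\Xi$ have rows $\xi_i^T$. Take $y\sim\mathcal N(0,I_n)$ independent of the data, and set
\[H=(I+\Xi\Lambda\Xi^T)^{-1},\qquad P=(\Lambda^{-1}+\Xi^T\Xi)^{-1}=\Lambda-\Lambda\Xi^TH\Xi\Lambda,\qquad\tau=1+\tr P,\]
\[\theta=P\Xi^Ty=\Lambda\Xi^THy,\qquad a=Hy=y-\Xi\theta,\qquad v=a/|a| .\]
Primes denote these quantities after deleting the observations in a set $J$. The normal equations give
\begin{equation}\label{loo}
\theta=\theta'+P'\sum_{j\in J}a_j\xi_j .
\end{equation}

\begin{lemma}
$E(nv_1^2)^2\le C$ for all large $n$.
\end{lemma}

{\bf Proof:} Put $q=30$ and $d=3q+3$. For small $u>0$, call an event negligible if its probability is at most $Cu^q$. We first show that
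\[\mathcal E=\{|(a_2,\dots,a_d)|\le u^6|a_1|\}\]
is negligible. Take $J=\{1,\dots,d\}$ and condition on the other observations. Let $\zeta_i=(\xi_i,y_i)$ and $\vartheta=(-\theta',1)$, and pad $P'$ with a zero row and column. By (\ref{loo}),
\begin{equation}\label{sys}
a_i+\Big\langle\zeta_i,\ P'\sum_{j\le d}a_j\zeta_j-\vartheta\Big\rangle=0,\qquad i\le d .
\end{equation}
Let $\Pi_0$ project onto $\vartheta$, and take a singular value decomposition $(I-\Pi_0)P'=\sum_j\mu_jr_jw_j^T$ with $\mu_1\ge\mu_2\ge\dots>0$. For $0\le l<q$, let $\Pi_l$ project onto the span of $\vartheta,r_1,\dots,r_l$, and put
\[T_l=(I-\Pi_l)P'=\sum_{j>l}\mu_jr_jw_j^T,\qquad\tau_l=1+\|T_l\|_* .\]

By Lemma 1(a), for any fixed matrix $T$ the $L^q$ norm of $\zeta_i^TT\zeta_j$ is at most $C\|T\|_*$. So, outside a negligible event,
\begin{equation}\label{up}
|\zeta_i^TT_l\zeta_j|\le\tau_l/u\quad(i,j\le d),\qquad|\Pi_l\zeta_1|\le1/u .
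\end{equation}
Given $\zeta_1$, the space $\mathcal V_l=\mathrm{range}(\Pi_l)+\mathbb RT_l\zeta_1$ has dimension at most $q+1$. Outside a negligible event we also have
\begin{equation}\label{low}
\big|(\ip{\zeta_i}{z})_{2\le i\le d}\big|\ge u|z|\quad\text{for all }z\in\mathcal V_l .
\end{equation}
Indeed, outside a negligible event this linear map has norm at most $1/u$. The unit sphere of $\mathcal V_l$ has a $u^2$-net of size $Cu^{-2(q+1)}$. Each net point has an image shorter than $2u$ with probability at most $Cu^{d-1}$, and $d-1-2(q+1)=q$.

Suppose that $\mathcal E$, (\ref{up}) and (\ref{low}) hold, and let $b_i=a_i/a_1$. For some $x_l\in\mathrm{range}(\Pi_l)$, (\ref{sys}) reads
\[b_i+\ip{\zeta_i}{T_l\zeta_1+x_l}+\sum_{j=2}^db_j\zeta_i^TT_l\zeta_j=0 .\]
The equations with $i\ge2$ give $|T_l\zeta_1+x_l|\le Cu^4\tau_l$. The two summands are orthogonal, so each obeys this bound. Using also the equation with $i=1$, we get
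\begin{equation}\label{two}
|T_l\zeta_1|\le Cu^4\tau_l,\qquad|1+\zeta_1^TT_l\zeta_1|\le Cu^3\tau_l,\qquad0\le l<q .
\end{equation}

If $\mu_{l+1}\ge u^3\tau_l$ for every $l<q$, the first bound gives $|\ip{w_j}{\zeta_1}|\le Cu$ for $j=1,\dots,q$. This is negligible by Lemma 1(a).

Otherwise, fix $l$ with $\mu_{l+1}<u^3\tau_l$, and put $R=(I-\Pi_l)P'(I-\Pi_l)\succeq0$. Then $\|R\|\le u^3\tau_l$ and $\|T_l-R\|_*=\|T_l\Pi_l\|_*\le qu^3\tau_l$. Outside a further negligible event, (\ref{two}) gives
\[1+\zeta_1^TR\zeta_1\le Cu^2\tau_l .\]
For small $u$ this forces $\tau_l\ge4$, and then $\tr R\ge\tau_l/2\ge(q+1)\|R\|$. By Lemma 1(b) with exponent $q/2$, the displayed event is negligible. Thus $\mathcal E$ is negligible in both cases.

Fewer than $n/4$ indices have $nv_j^2>4$. For large $n$, a random $(d-1)$-subset of $\{2,\dots,n\}$ avoids them with probability at least $2^{-d}$. By exchangeability, for large $t$,
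\[\Pr(nv_1^2>t)\le2^d\Pr\big(|(a_2,\dots,a_d)|\le2\sqrt{d/t}\,|a_1|\big)\le Ct^{-5/2}.\]
Integrating this tail proves the lemma. \qed

\begin{lemma}
Let $\kappa=1+|\theta|+\tau|a|/\sqrt n$. For each fixed coordinate vector $h$,
\[h^TPh=o_p(\tau),\qquad\ip{h}{\theta}=o_p(\kappa).\]
\end{lemma}

{\bf Proof:} Let $\tau_0$ be the sum of the eigenvalues of $\Lambda$ after the $n$ largest. Since $\Lambda-P$ has rank at most $n$, interlacing gives $\tau_0\le\tau$. Put $m=n+\lceil n^{3/4}\rceil$. Let $\Pi$ project onto the $m$ leading eigenvectors of $\Lambda$, and let $\Lambda_0=\Lambda(I-\Pi)$. Then $\tr\Lambda_0\le\tau_0$ and $\|\Lambda_0\|\le\tau_0n^{-3/4}$.

The diagonal entries of $\Xi\Lambda_0\Xi^T$ have fourth moments at most $C\tau_0^4$. For its off-diagonal part $M$, separating the terms with four distinct indices gives
\[E\tr M^4\le n^4\tr\Lambda_0^4+Cn^3(\tr\Lambda_0^2)^2\le Cn^{7/4}\tau_0^4 .\]
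Hence $\|\Xi\Lambda_0\Xi^T\|=o_p(\sqrt n\,\tau)$.

Fix $\rho>0$. On the range of $\Pi$, let $S=\Pi\Xi^T\Xi\Pi/n$ and $R=(S+\rho I)^{-1}$. Then $h=\Xi^Tc+e+f$, where
\[c=\Xi R\Pi h/n,\qquad e=\rho R\Pi h,\qquad f=(I-\Pi)(h-\Xi^Tc).\]
We have $|c|^2\le1/(\rho n)$, and therefore
\begin{equation}\label{f}
f^T\Lambda f\le2\|\Lambda_0\|+2\|\Xi\Lambda_0\Xi^T\|\,|c|^2=o_p(\tau/\sqrt n).
\end{equation}

We bound $e$ by the usual Marchenko--Pastur argument. Let $x=\Pi\xi_1$, $R_1=(S-xx^T/n+\rho I)^{-1}$ and $t_n=E\tr R_1/n$. Changing one row changes $\tr R_1$ by at most $1/\rho$. Lemma 1(c) and the Efron--Stein inequality thus give $x^TR_1x/n-t_n\to0$ in $L^2$. Uniformly over unit vectors $w$ in the range of $\Pi$, the Sherman--Morrison formula yields
\[1-\rho Ew^TRw=E\frac{(w^TR_1x)(x^Tw)}{1+x^TR_1x/n}=\frac{Ew^TRw}{1+t_n}+o(1).\]
So $Ew^TRw=(\rho+(1+t_n)^{-1})^{-1}+o(1)$. Averaging over a basis and using $m/n\to1$ shows that this also equals $t_n+o(1)$. Each limit point $t$ of the bounded sequence $t_n$ therefore solves $\rho t(1+t)=1$, whence $\rho t\le\sqrt\rho$. Since $\rho^2R^2\preceq\rho R$,
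\begin{equation}\label{e}
\limsup_nE|e|^2\le\sqrt\rho .
\end{equation}

Now $\Xi P\Xi^T=I-H$ and $P\preceq\Lambda$, so $h^TPh\le3(|c|^2+\tau|e|^2+f^T\Lambda f)$. Letting $n\to\infty$ and then $\rho\downarrow0$ proves the first claim.

For the second, $\ip{\Xi^Tc}{\theta}=c^T(I-H)y=o_p(1)$ and $|\ip{e}{\theta}|\le|e|\kappa$. Given $\Xi$, the variable $\ip{f}{\theta}$ is centered with variance $|H\Xi\Lambda f|^2\le\|H\|f^T\Lambda f$. Projecting $y$ on a leading eigenvector of $H$ shows that $\|H\|=O_p(|a|)$. By (\ref{f}), $\ip{f}{\theta}=o_p(\sqrt\kappa)$. The claim follows from (\ref{e}). \qed

\begin{lemma}
If $E\psi(X)^2<\infty$, then $\sum_iv_i^2\psi(X_i)\toP E\psi(X)$.
\end{lemma}

{\bf Proof:} Write $\psi_i=\psi(X_i)$. Lemma 2 gives $E\sum_iv_i^2|\psi_i|\le C(E\psi^2)^{1/2}$, so we may assume $|\psi|\le1$ and $E\psi=0$.

Fix $d\ge3$, and put $\omega_i=a_i^2/\sum_{j\le d}a_j^2$ for $i\le d$. For exchangeable variables with bounded second moment, the average of the first $d$ differs from the full average by at most $C/d$ in mean square. Apply this to $nv_i^2$ and $nv_i^2\psi_i$. Together with Lemma 2, it gives
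\[E\Big(\sum_{i\le n}v_i^2\psi_i-\sum_{i\le d}\omega_i\psi_i\Big)^2\le\frac Cd,\qquad
dE\omega_1^2\le\Pr\Big(\sum_{i\le d}nv_i^2<\frac d2\Big)+\frac4dE(nv_1^2)^2\le\frac Cd .\]
Take $J=\{1\}$. In the same way, the event $\mathcal G=\{\sum_{j=2}^d(a_j')^2\ge|a'|^2/n\}$ has probability at least $1-C/d$. Put $\Omega=\omega_1\sum_{j=2}^d\omega_j\psi_j$. Since $|\Omega|\le\omega_1$, exchangeability and the Cauchy--Schwarz inequality give
\[E\Big(\sum_{i\le d}\omega_i\psi_i\Big)^2\le Cd^{-1/2}+d\,|E(\psi_1\Omega1_{\mathcal G})| .\]
It remains to show that $E(\psi_1\Omega1_{\mathcal G})\to0$ for fixed $d$.

Let $\mathcal F=\sigma(y,X_2,\dots,X_n)$, $\kappa'=1+|\theta'|+\tau'|a'|/\sqrt n$ and $s=1+\xi_1^TP'\xi_1$. Define an $\mathcal F$-measurable matrix $L$ by $L\xi_1=z=(z_0,z_1,\dots,z_d)$, where
\[z_0=\ip{\theta'}{\xi_1}/\kappa',\qquad z_1=(P'/\tau')^{1/2}\xi_1,\qquad z_j=\ip{P'\xi_j}{\xi_1}\quad(2\le j\le d).\]
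By (\ref{loo}), the vector $x=(s/\kappa')(a_1,\dots,a_d)$ has coordinates
\begin{equation}\label{x}
x_1=y_1/\kappa'-z_0,\qquad x_j=(1/\tau'+|z_1|^2)\,\tau'a_j'/\kappa'-x_1z_j\quad(j\ge2).
\end{equation}
The coefficients here are $\mathcal F$-measurable and $O_p(1)$, because $\tau'|a_j'|/\kappa'\le\sqrt n|v_j'|$. Also $\omega_i=x_i^2/|x|^2$. We need two more facts.

First, $\|L\|_F=O_p(1)$ and $Lh\toP0$ for each coordinate vector $h$. For the blocks $z_0$ and $z_1$ this follows from Lemma 3. For $z_j$, let double primes denote deletion of observations $1$ and $j$. Then
\[P'\xi_j=P''\xi_j/(1+\xi_j^TP''\xi_j).\]
Lemma 1(b) gives $\tau''/(1+\xi_j^TP''\xi_j)=O_p(1)$. Conditional second moments give $|P''\xi_j|=O_p(\tau'')$ and $h^TP''\xi_j=O_p\big((\tau''h^TP''h)^{1/2}\big)$. The latter is $o_p(\tau'')$ by Lemma 3.

Second, $1_{\mathcal G}/|x|=O_p(1)$. Indeed, $\kappa'x_1=y_1-\ip{\theta'}{\xi_1}$, so the density bound gives $(1+|\theta'|)/\kappa'=O_p(|x|)$. On $\mathcal G$, (\ref{x}) and Lemma 1(b) give
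\[\frac{\tau'|a'|}{\kappa'\sqrt n}\le\frac{\tau'}{s}(1+|z|)\,|x|=O_p(|x|).\]
The left sides of these two bounds add up to one.

Let $\chi$ be a Lipschitz cutoff equal to one on $[0,K]$ and zero beyond $K+1$. Regard $x$ and $\Omega$ as functions of $z$ through (\ref{x}), and put
\[F(z)=1_{\mathcal G}\,\Omega\,\chi(|z|)\,\chi(1/|x|).\]
This function is $\mathcal F$-measurable, is bounded by one, and has Lipschitz constant $\ell=O_p(1)$. For any $j$, setting the first $j$ columns of $L$ to zero and applying Lemma 1(d) gives
\[|E(\psi_1F(L\xi_1)|\mathcal F)|\le\ell\,\|L\|_F\,\delta_j+o_p(1).\]
Hence $E\psi_1F(L\xi_1)\to0$. By the two facts, $\limsup_n\Pr(F(L\xi_1)\ne\Omega1_{\mathcal G})\to0$ as $K\to\infty$. \qed

\medskip
We return to the spline fit. Put $\bar Q=Q/\|Q\|_F$, with rows $\bar Q_i$. From now on assume (A1)--(A5), together with either (A6) or $k_n=o(n)$.

\begin{lemma}
Let $E\psi(X)=0$, $E\psi(X)^2<\infty$ and $\Psi=\mathrm{diag}(\psi(X_i))$. Then
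\[\max_i|\bar Q_i|+|\tr\bar Q\Psi\bar Q|+\|\bar Q\Psi\bar Q\|_F\toP0 .\]
\end{lemma}

{\bf Proof:} Suppose $k_n=o(n)$. Then $\|Q\|_F^2\sim n$. The claim follows from $\tr\Psi=o_p(n)$, $\|\Psi\|_F=O_p(\sqrt n)$ and $|\tr A\Psi|\le\sqrt{k_n}\|\Psi\|_F$.

Under (A6), first consider $\bar H=H/\|H\|_F$. Since $|\bar Hy|=O_p(1)$, Lemmas 2 and 4 give $\max_i|(\bar Hy)_i|\toP0$ and $y^TMy\toP0$, where $M=\bar H\Psi\bar H$. The first limit implies $\max_i|\bar H_i|\toP0$. Given the curves, the Gaussian quadratic form $y^TMy$ has second moment $(\tr M)^2+2\|M\|_F^2$, and its $L^4$ and $L^2$ norms are comparable. By the Paley--Zygmund inequality, this second moment tends to zero in probability. So the lemma holds for $\bar H$.

Now take
\[\Lambda=\rho^{-1}\big[\sqrt{\lambda_j\lambda_l}\ip{\mathcal P_n\phi_j}{\phi_l}\big]_{j,l\le N}+\varepsilon I.\]
For fixed $n$, $\bar H\toP\bar Q$ as $\varepsilon\downarrow0$, $N\to\infty$ and $\rho\downarrow0$, in that order. Since $\Lambda$ was arbitrary, we may choose it so that $\Pr(\|\bar H-\bar Q\|_F>1/n)\le1/n$. As $\|\Psi\|=O_p(\sqrt n)$, the conclusion passes to $\bar Q$. \qed

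\begin{lemma}
Let $r=\bar Q({\bf Y}-{\bf Z}\beta_0)$ and $w=r/|r|$. Then $1/|r|=O_p(1)$, and for every square integrable $\psi$,
\[\max_i|w_i|\toP0,\qquad\sum_iw_i^2\psi(X_i)\toP E\psi(X),\qquad\sum_iw_iE(Z_i|X_i)\toP0 .\]
\end{lemma}

{\bf Proof:} For $g\in C^{k+1}([0,1])$ put $f_g=(\ip{X_i}{g})_{i\le n}$. We claim that
\begin{equation}\label{bias}
f_g^T\bar Qf_g=o_p(1),\qquad|\bar Qf_g|^2=O_p(n^{-1/2}).
\end{equation}
Write $f_g=f_0+f_1$ with $f_0=(\ip{X_i}{\mathcal P_ng})_i$. The standard spline bound $\|g-\mathcal P_ng\|=O(k_n^{-(k+1)})$ gives $|f_1|^2=O_p(nk_n^{-2(k+1)})$.

If $k_n<n$, then $Qf_0=0$ and $\|\bar Q\|\le(n-k_n)^{-1/2}$. So (\ref{bias}) follows from (A1) when $k_n\le n/2$, and from $|f_1|^2=O_p(1/n)$ when $k_n>n/2$.

If $k_n\ge n$, then (A6) is in force. The density bound in Lemma 1(a) passes to infinite linear combinations of scores, so $G$ is almost surely invertible by (A2). We have $f_0^TG^{-1}f_0\le\|g\|^2$ and
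\[\|G^{-1}\|_F\ge n^{-1/2}\tr G^{-1}\ge n^{3/2}/\tr G,\qquad\tr G=O_p(n).\]
Thus $|\bar Qf_g|^2\le f_g^T\bar Qf_g\le2f_0^T\bar Qf_0+2|f_1|^2=O_p(n^{-1/2})$, which proves (\ref{bias}).

Now $r=\bar Q\boldsymbol\epsilon+\bar Qf_\alpha$. Let $\varphi$ be the characteristic function of $\epsilon$. Lemma 5 gives $\sum_i|\bar Q_i|^4\toP0$, so $\max_i|(\bar Qy)_i|\toP0$. Therefore, for every $t$,
\begin{align*}
Ee^{-t^2|\bar Q\boldsymbol\epsilon|^2/2}&=E\prod_i\varphi\big(t(\bar Qy)_i\big)\\
&=Ee^{-t^2\sigma^2|\bar Qy|^2/2}+o(1)\le(1+t^2\sigma^2)^{-1/2}+o(1).
\end{align*}
Letting $t\to\infty$ and using (\ref{bias}) gives $1/|r|=O_p(1)$.

Take $\psi$ centered, put $M=\bar Q\Psi\bar Q$, and let $E_X$ denote expectation given the curves. Then
\[E_X\sum_i(\bar Q\boldsymbol\epsilon)_i^4\le C\sum_i|\bar Q_i|^4,\qquad E_X(\boldsymbol\epsilon^TM\boldsymbol\epsilon)^2\le C\{(\tr M)^2+\|M\|_F^2\}.\]
Both bounds vanish in probability by Lemma 5. Applying the second to $|\psi|-E|\psi|$ also shows that $\sum_i|\psi_i|(\bar Q\boldsymbol\epsilon)_i^2=O_p(1)$. Since $\max_i|\psi_i|=o_p(\sqrt n)$, (\ref{bias}) gives $\sum_i(1+|\psi_i|)(\bar Qf_\alpha)_i^2=o_p(1)$. The first two limits follow.

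Finally, $f_{g_j}^Tr=f_{g_j}^T\bar Qf_\alpha+(\bar Qf_{g_j})^T\boldsymbol\epsilon=o_p(1)$, by (\ref{bias}) and the Cauchy--Schwarz inequality. This is the third limit. \qed

\medskip
{\bf Proof of Theorems 1 and 2:} By scale invariance we may replace $W_i(\beta_0)$ by $V_i=w_iZ_i$. Condition on all the $X_i$ and $\epsilon_i$. This fixes $w$ and leaves the $Z_i$ independent, with their conditional laws given $X_i$.

Apply Lemma 6 to the entries of $E(\eta\eta^T|X)$ and to $E(|\eta|^21\{|\eta|>K\}|X)$. It shows that the conditional covariance of $\sum_iw_i\eta_i$ tends to $\Sigma$ and that Lindeberg's condition holds, both in probability. By the last limit in Lemma 6, $\sum_iV_i=\sum_iw_i\eta_i+o_p(1)$.

Next, the entries of $\sum_iw_i^2Z_iZ_i^T1\{|Z_i|\le K\}$ have conditional variance at most $K^4\max_iw_i^2$, and its conditional mean tends to $E(ZZ^T1\{|Z|\le K\})$. The conditional mean of $\sum_iw_i^2|Z_i|^21\{|Z_i|>K\}$ tends to $E(|Z|^21\{|Z|>K\})$. Letting $K\to\infty$, we obtain
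\begin{equation}\label{three}
\sum_iV_i\Rightarrow\Sigma^{1/2}U,\qquad\sum_iV_iV_i^T\toP\Sigma_1,\qquad\max_i|V_i|\toP0 .
\end{equation}
By the last two limits, uniformly over bounded sets of $t\in\mathbb R^p$,
\[2\sum_i\log(1+t^TV_i)=2t^T\sum_iV_i-t^T\Sigma_1t+o_p(1).\]
The left side is concave and $\Sigma_1\succeq\Sigma\succ0$. So, with probability tending to one, it has an interior maximizer $\hat t=O_p(1)$. The weights $\pi_i=\{n(1+\hat t^TV_i)\}^{-1}$ then solve the EL problem, and
\[-2\log\mathcal R_n(\beta_0)=\Big(\sum_iV_i\Big)^T\Sigma_1^{-1}\Big(\sum_iV_i\Big)+o_p(1).\]
This proves (\ref{lim}). The converse in Theorem 2 was shown in Model 3.

To justify (\ref{cal}), note that $|(I-A_0)f_{g_j}|^2=o_p(n)$. Moreover,
\[E_X\|A_0\boldsymbol\eta\|_F^2=\sum_i(A_0)_{ii}E(|\eta_i|^2|X_i)\le(\tr A_0)^{1/2}O_p(\sqrt n)=o_p(n).\]
The law of large numbers now gives consistency. \qed

\medskip
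{\bf Proof of Theorem 3:} We first show that
\begin{equation}\label{eff}
\|\bar Q\|\toP0,\qquad(\tr\bar Q)^2/n_*\toP1 .
\end{equation}
In case (a), $Q$ is almost surely a projection of rank $n-k_n$, and (\ref{eff}) is immediate.

In case (b), let $\tilde G=c^{-1}n^{\nu-1}[\ip{X_i}{X_j}]$. It differs from $c^{-1}n^{\nu-1}G$ by a positive semidefinite matrix of trace $o_p(1)$. Write $\tilde G=n^{-1}\sum_j(n^\nu\lambda_j/c)x_jx_j^T$, where $x_j\in\mathbb R^n$ holds the $j$th scores. By Bai and Yin (1993), the least eigenvalue of $n^{-1}\sum_{j\le2n}x_jx_j^T$ tends to $(\sqrt2-1)^2$. So that of $\tilde G$ exceeds a positive constant with probability tending to one.

Fix $z>0$ and put $s_n(z)=n^{-1}\tr(\tilde G+zI)^{-1}$. Keeping only the terms $\varepsilon n<j\le n/\varepsilon$ changes $s_n(z)$ by at most $\varepsilon/z+C\varepsilon^{\nu-1}/z^2$ in mean, by rank and trace bounds. For the truncated matrix, the Marchenko--Pastur theorem (Silverstein and Bai (1995)) gives a limit $s>0$ with
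\[1/s=z+\int_\varepsilon^{1/\varepsilon}(x^\nu+s)^{-1}dx .\]
Letting $\varepsilon\downarrow0$, we find that $s_n(z)\toP s(z)$, the positive root of
\[1=zs+c_\nu s^{1/\nu},\qquad c_\nu=\int_0^\infty(1+x^\nu)^{-1}dx .\]
The eigenvalue bound controls $s_n'$ and $s_n''$ on $[0,\infty)$, so $s_n(0)$ and $s_n'(0)$ converge as well. Differentiating the equation gives $-s'(0)=\nu s(0)^2$. Hence $(\tr G^{-1})^2/(n\tr G^{-2})\toP1/\nu$ and $\|\bar Q\|=O_p(n^{-1/2})$. This proves (\ref{eff}).

The conditional variance of $|\bar Q\boldsymbol\epsilon|^2$ is at most $C\|\bar Q\|^2$, so $|r|\toP\sigma$. At $\beta_0+b/\sqrt{n_*}$, the rescaled estimating functions are $V_i-\Delta_i$, where
\[\Delta_i=Z_i(\bar Q{\bf Z}b)_i/(|r|\sqrt{n_*}).\]
Since $\eta$ is independent of $X$, (\ref{bias}) gives ${\bf Z}^T\bar Q{\bf Z}=\Sigma\tr\bar Q+O_p(1)$. Thus $\sum_i\Delta_i\toP\Sigma b/\sigma$.

Also $E_X\{|Z_i|^2(\bar Q\boldsymbol\eta b)_i^2\}\le C(1+\|X_i\|^2)|\bar Q_i|^2$, and the sum of these bounds is $O_p(1)$ by Lemma 5. By (\ref{bias}) and $\max_i|Z_i|^2=o_p(\sqrt n)$, we have $\sum_i|Z_i|^2(\bar Qf_{g_j})_i^2=o_p(1)$. Hence $\sum_i|\Delta_i|^2=O_p(1/n_*)$.

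Therefore (\ref{three}) holds for $V_i-\Delta_i$, with its first limit replaced by $\Sigma^{1/2}U-\Sigma b/\sigma$. The same quadratic expansion completes the proof. \qed

\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z.D. and Yin, Y.Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21.

Cattaneo, M.D., Jansson, M. and Newey, W.K. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34.

Han, Q. and Xu, X. (2023). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37.

Lee, Y.T. and Vempala, S.S. (2016). Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. arXiv:1612.01507; \emph{Ann. of Math.} 199 (2024).

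Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

Mallinar, N. et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}.

Matsushita, Y. and Otsu, T. (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. \emph{Biometrika} 108.

Nguyen, H.H. and Vu, V.H. (2018). Normal vector of a random hyperplane. \emph{Int. Math. Res. Not.}

Owen, A.B. (2001). \emph{Empirical Likelihood}. Chapman and Hall.

Robins, J.M., Mark, S.D. and Newey, W.K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48.

Rudelson, M. and Vershynin, R. (2015a). Delocalization of eigenvectors of random matrices with independent entries. \emph{Duke Math. J.} 164.

Rudelson, M. and Vershynin, R. (2015b). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}

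Shah, R.D. and B\"uhlmann, P. (2019). Double-estimation-friendly inference for high-dimensional misspecified models. arXiv:1909.10828.

Shen, D., Song, D., Ding, P. and Sekhon, J.S. (2023). Benign overfitting beyond prediction: the ordinary least squares interpolator. arXiv:2309.15769.

Silverstein, J.W. and Bai, Z.D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.

Yuan, M. and Zhang, Y. (2017). Empirical likelihood inference for partial functional linear regression models based on B-spline. arXiv:1711.00052.

Zhou, J., Chen, Z. and Peng, Q. (2016). Polynomial spline estimation for partial functional linear regression models. \emph{Comput. Statist.} 31.

Zhu, L. and Xue, L. (2006). Empirical likelihood confidence regions in a partially linear single-index model. \emph{J. R. Stat. Soc. B} 68.

\end{document}
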